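# Cycles, Not Decay: Provable Super-Convergence in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate schedules that periodically exceed the stability threshold can speed up training dramatically, an effect known as *super-convergence*. Existing proofs need a quadratic objective, a convex objective that nearly splits along fixed subspaces, or a start in an unspecified neighborhood of a minimizer. A global guarantee for a neural network has been left open. We give one for deep linear networks, using the fact that depth splits their curvature into two clusters.

For whitened data, any target of rank $r$, any width between $r$ and the input dimension, and all large depths $L$, we prove that gradient descent with a fixed cyclical schedule reaches accuracy $\varepsilon$ in $O(\log L\,\log(1/\varepsilon))$ iterations. It starts from random orthogonal layers and a zero last layer, and the hidden factor is polynomial in the other parameters. Over the class of starting points in our main theorem, this rate is optimal among first-order methods with predetermined scalar coefficients. On the same class, a constant step size needs $\Theta(L\log(1/\varepsilon))$ iterations, heavy-ball momentum needs $\Omega(\sqrt L)$, and every non-increasing schedule needs $\Omega(L/\log L)$.

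## 1 Introduction

The learning-rate schedule is one of the most consequential choices in training a deep network. Classical theory recommends a step size below $2/\lambda_{\max}$, where $\lambda_{\max}$ is the top Hessian eigenvalue. In practice, cyclical schedules with very large peaks often do better [2, 3], and Smith and Topin [4] named the resulting speed-up super-convergence.

The leading explanation is spectral. Suppose that the nonzero Hessian eigenvalues lie in two distant intervals,

$$\underbrace{[a,\;\kappa a]}_{\text{bulk}}\;\cup\;\underbrace{[ma,\;m\kappa a]}_{\text{dominant}},\qquad m\gg\kappa .$$

On a quadratic, a long step makes progress in the bulk, and $O(\kappa\log m)$ short steps repair the dominant directions. Oymak [5] proved this and extended it to strongly convex functions whose Hessian is nearly block diagonal in a *fixed* splitting. He proposed relaxing that condition and treating non-convex and overparameterized problems. Kelner et al. [6] obtained nearly optimal rates for sums of strongly convex functions on fixed orthogonal subspaces. Goujaud et al. [7] analyzed cyclical momentum. They list among their main limitations that their global results concern quadratics rather than neural networks, and that their local result holds in a neighborhood of unknown size. None of these results covers a network whose features must move far from their initial values.

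A second line of work asks how the cost of training a deep linear network grows with its depth $L$. Saxe et al. [8] found depth-independent learning times for weights that start aligned with the target. Depth-independent guarantees also hold for very wide networks, whose weights barely move [9, 10]. Outside these regimes, bounds of order $L^3\log(1/\varepsilon)$ are known when the start is close to a full-rank target [11], or when the last layer starts at zero and the hidden layers are as wide as the input [12]. At width one, standard random initializations can need exponential time [13].

The two lines meet in a recent result of Deng et al. [1]. They show that the Hessian of an aligned deep linear network has two clusters with $m=\Theta(L)$, even on whitened data. The reason is a count of layers: every layer can move a dominant direction, while only one layer can move a bulk direction. Under their alignment assumption the bulk directions are never excited. Without it, these are the directions in which features are learned, and a stable step size traverses them $L$ times too slowly. This leads to our question.

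> **Key Question**
>
> **Q1:** Does super-convergence provably occur when a deep network learns its features from a random start? If so, what is the best dependence on depth that a schedule can achieve?

**We show that it does occur in deep linear networks, and that the best dependence on depth is logarithmic.** We carry the layer count of [1] along an entire non-aligned trajectory, and we use two step sizes whose ratio is exactly $L$. Our contributions are as follows.

- **C1 (Global Super-Convergence).** One long step after every $O(\log L)$ short steps gives convergence in $O(\log L\log(1/\varepsilon))$ iterations (Theorem 3.5). This holds from a random, data-independent initialization (Corollary 3.7).
- **C2 (Optimality).** On the class of Theorem 3.5, no predetermined choice of step sizes and momenta has a better dependence on $L$ and $\varepsilon$. Constant step sizes and constant momentum are exponentially slower (Theorem 3.6).
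- **C3 (Order Matters).** On that class, every non-increasing schedule is also exponentially slower. The quadratic theory cannot show this, because gradient steps commute on a quadratic. The schedules of [6] can likewise be reordered freely in exact arithmetic [6, Proposition 1.5].

## 2 Preliminary

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. Logarithms are natural. We set $W^{j:l}=W^j\cdots W^l$, and an empty product is the identity.

**Deep Linear Neural Network.** The network is $\mathbf x\mapsto W^{L:1}\mathbf x$, with layers $W^l\in\mathbb R^{d_l\times d_{l-1}}$ and parameters $W=(W^1,\dots,W^L)$. We call $W^L$ the *head*.

**Loss Function.** Let $\mathbb E[\mathbf x\mathbf x^\top]=I_{d_0}$ and $\Phi=\mathbb E[\mathbf y\mathbf x^\top]$. Up to an additive constant, the squared loss is

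$$\mathcal L(W)=\tfrac12\|\Omega\|_F^2,\qquad \Omega=W^{L:1}-\Phi .$$

**Gauss-Newton Decomposition.** Let $J$ be the differential of $W\mapsto\Omega$. The Hessian is $H_o+H_f$, where $H_o=J^\top J$ is the outer-product Hessian and $H_f$ vanishes when $\Omega=0$. The nonzero eigenvalues of $H_o$ are those of $JJ^\top$.

**Orthogonal Initialization.** We combine the orthogonal layers of [8, 10] with the zero head of [12].

**Initialization 2.1.** Let all hidden widths equal $k\le d_0$.

1. Draw $W^1$ uniformly among the $k\times d_0$ matrices with orthonormal rows.
2. Let $W^2,\dots,W^{L-1}$ be arbitrary orthogonal matrices.
3. Set $W^L=0$.

**Gradient Descent Dynamics.** All layers share one step size $\eta_t\ge0$:

$$W^l_{t+1}=W^l_t-\eta_t\,(W_t^{L:l+1})^\top\,\Omega_t\,(W_t^{l-1:1})^\top .$$

## 3 Super-Convergence Theory

### 3.1 Theorem Assumptions

**Assumption 3.1 (Whitened Input and Low-Rank Target).** The input is whitened, $\Phi$ has rank $r\ge1$, and $\|\Phi\|_2\le1$. The columns of $V\in\mathbb R^{d_0\times r}$ form an orthonormal basis of the row space of $\Phi$.

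**Assumption 3.2 (Roughly Fitted Head).** We have $d_1=\dots=d_L=r$, the rows of $W_0^1$ are orthonormal, and $W_0^2=\dots=W_0^{L-1}=I_r$. For some $\gamma\in(0,1]$,

$$\gamma_0:=\sigma_r(\Phi)\,\sigma_r(W^1_0V)\ge\gamma,\qquad \|W_0^L-\Phi (W_0^1)^\top\|_F\le\gamma_0/4 .$$

We write $\mathcal C_L(r,\gamma)$ for the class of pairs $(\Phi,W_0)$ satisfying these two assumptions, in any input dimension.

**Assumption 3.3 (Two-Valued Schedule).** For a sufficiently large absolute constant $c$, set

$$\lambda=\frac{\gamma^4}{256},\qquad h=\Big(\frac{\gamma}{2r}\Big)^{c},\qquad N=\Big\lceil\frac{4\log L}{\lambda h}\Big\rceil ,$$

and suppose that $L\ge h^{-4}$. Every step is either *short*, $\eta_t=h/L$, or *long*, $\eta_t=h$. Every long step is immediately preceded by $N$ short steps. The *cyclical schedule* repeats $N$ short steps followed by one long step.

**Remark.** Assumption 3.2 asks only that the head be roughly fitted to the *initial* features. These may be almost orthogonal to the target, so the loss may be almost that of the zero network. One step of size $1$ from Initialization 2.1 produces this situation at every width $k\ge r$ (Lemma A.6).

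### 3.2 Main Result

We begin with the structure that the schedule exploits. The two clusters persist throughout training, although the corresponding subspaces rotate with the first layer.

**Lemma 3.4 (Bifurcation Without Alignment).** *Under Assumptions 3.1–3.3, at every time $t$ the operator $JJ^\top$ has two complementary invariant subspaces in $\mathbb R^{r\times d_0}$.*

1. ***(Dominant Space)*** *On matrices whose rows lie in the row space of $W^1_t$, it has $r^2$ eigenvalues in $[\lambda L/4,\;512L/\gamma^2]$.*
2. ***(Bulk Space)*** *On matrices whose rows are orthogonal to that space, it has $r(d_0-r)$ eigenvalues in $[\lambda,\;256/\gamma^2]$.*

**Explain.** The dominant part of the residual is the error that can be removed with the present features, and all layers help to remove it. The bulk part can be removed only by changing the features, which only the first layer can do.

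Our main theorem says that a long step is worth its full length, although it exceeds the stability threshold by a factor proportional to $L$.

**Theorem 3.5 (Super-Convergence).** *Under Assumptions 3.1–3.3, for all $t\ge0$,*

$$\mathcal L(W_t)\le\exp\Big(-\frac\lambda2\sum_{s<t}\eta_s\Big)\,\mathcal L(W_0).$$

*In particular, for $\varepsilon\in(0,1/4]$, the bound $\mathcal L(W_t)\le\varepsilon\mathcal L(W_0)$ holds for all $t\ge T$, where:*

1. ***(Cyclical Schedule)*** $T=(2r/\gamma)^{O(1)}\,\log L\,\log(1/\varepsilon)$.
2. ***(Short Steps Only)*** $T=(2r/\gamma)^{O(1)}\,L\,\log(1/\varepsilon)$.

Both rates are sharp in $L$ and $\varepsilon$. To state this, call a method *predetermined* if

$$W_{t+1}=W_0-\sum_{s\le t}\eta_{t,s}\nabla\mathcal L(W_s),$$

where the real numbers $\eta_{t,s}$ may depend on $L,r,\gamma,\varepsilon$ but not on the instance. This includes heavy-ball and Nesterov momentum with arbitrary schedules.

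**Theorem 3.6 (Lower Bounds).** *Let $r\ge1$ and $\gamma,\varepsilon\in(0,1/4]$, and let $L$ exceed an absolute constant. Suppose that a predetermined method achieves $\mathcal L(W_T)\le\varepsilon\mathcal L(W_0)$ on every instance in $\mathcal C_L(r,\gamma)$. Then $T$ is bounded below as follows.*

| | Method | Lower bound on $T$ |
|---|---|---|
| (a) | Gradient descent with a constant step size | $\frac14(L-2)\log(1/\varepsilon)$ |
| (b) | Gradient descent with non-increasing step sizes | $L/(72\log L)$ |
| (c) | Heavy ball with constant $\eta>0$ and momentum $\beta\in[0,1]$ | $\sqrt{L/12}$ |
| (d) | Any predetermined method | $\frac17\log L\,\log(1/\varepsilon)$ |

**Explain.** For fixed $r$ and $\gamma\le1/4$ and large $L$, the minimax complexity of predetermined methods is therefore $\Theta(\log L\log(1/\varepsilon))$. Plain gradient descent with two step sizes attains it. By (b), sorting those same steps into decreasing order destroys the guarantee.

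We now return to random initialization. Here we also obtain a separation that holds for each individual instance.

**Corollary 3.7 (Super-Convergence from a Random Start).** *Let Assumption 3.1 hold with $\|\Phi\|_2=1$, and use Initialization 2.1 with $r\le k<d_0$ and any output dimension.*

1. *Let $\delta\in(0,1)$, $0<\gamma\le\sigma_r(\Phi)\,\delta^{3/2}/(3r^2\sqrt{d_0})$ and $L\ge h^{-4}$. Take one step of size $1$ and then follow the cyclical schedule. With probability at least $1-\delta$, for every $\varepsilon\le1/4$ the loss falls to $\varepsilon\mathcal L(W_0)$ within $(2r/\gamma)^{O(1)}\log L\log(1/\varepsilon)$ iterations.*
2. *Every global minimizer is linearly unstable for step sizes above $2/L$. Let $\alpha=\|\Phi(I-(W^1_0)^\top W^1_0)\|_2$. Suppose that a run has $\eta_t\le2/L$ for $t\ge1$ and $\|\Omega_t\|_2\le R$ for $t<T$. If $\|\Omega_T\|_2\le\alpha/2$, then*
$$T\ge\frac{\alpha L}{12R(1+R)} .$$

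**Remark.** Testing on a top right singular vector of $\Phi$ gives $\mathbb E\,\alpha^2\ge1-k/d_0$. Thus $\alpha$ is typically close to $1$ for a narrow network.

**Proof Sketch.** By the layer count, each short step contracts the dominant residual by a factor independent of $L$. After $N$ short steps this residual is of order $1/L$ relative to the total residual. A long step then moves each interior layer by $O(h/L)$, so their product moves by only $O(h)$, while the first layer makes progress of order $h$ (Lemmas A.1 and A.2).

The main task is to keep these estimates valid while the product of the interior layers travels a distance that does not shrink with $L$. We show that the overlap between the features and the target cannot fall appreciably. We also show that adjacent interior layers stay balanced to within $O(h/L^2)$ for all time. Together these facts keep every partial product well conditioned (Lemmas A.3–A.5).

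In effect, the schedule makes gradient descent imitate variable projection [14]. The general idea of following many short steps by a long one also appears in stiff integration [15] and in ravine methods [16].

## 4 A Worked Example

We report no numerical experiments. The following instance can be computed by hand, and it yields all of Theorem 3.6. Let $r=1$, $d_0=2$ and $\sigma\in[1/2,1]$, and take

$$\Phi=(\sigma,\,0),\qquad W^1_0=(\cos\varphi,\,\sin\varphi),\qquad W^2_0=\dots=W^{L-1}_0=1,\qquad W^L_0=a. \tag{1}$$

The point $(a,\varphi)=(\sigma,0)$ is a global minimizer. There, all $L$ layers can move the first entry of $\Omega$, and only $W^1$ can move the second. Hence

$$JJ^\top=\operatorname{diag}\big(1+(L-1)\sigma^2,\;\sigma^2\big). \tag{2}$$

A stable step size is of order $1/L$, so it needs order $L$ steps to correct the angle $\varphi$.

The example also shows why long steps cannot come first. If the head is too small by a constant, a long step enlarges every layer by a constant factor, and so enlarges the product exponentially in $L$. A second long step can then send $L-1$ layers exactly to zero, where training stops.

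**Discussion Beyond Theoretical Setup.** Our proof uses linearity, whitening and the condition $\operatorname{rank}\Phi\le k$, and we claim nothing without them. The exponent $c$ is not optimized, so the depth threshold is a large polynomial. The lower bounds concern scalar coefficients shared by all layers. They do not apply to layerwise learning rates or preconditioning, and Theorem 3.6 does not apply to adaptive step sizes.

## 5 Conclusion

We have proved that super-convergence occurs globally in deep linear networks that must learn their features. The depth-induced gap between dominant and bulk curvature makes a constant step size slow, and the same gap lets a cyclical schedule succeed. On the class we study, the cost of depth falls from $\Theta(L)$ to $\Theta(\log L)$. No predetermined method does better, and no decaying schedule comes close.

## Appendix A. Proof of Main Theorem

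### A.1 Notation and Problem Setup

Assumptions 3.1–3.3 are in force through the proof of Theorem 3.5.

**Layers.** Put $n=L-2\ge L/2$. Write $B=W^1$, $A=W^L$, and $X_l=W^{l+1}$ for $1\le l\le n$. Set

$$X_{>l}=X_n\cdots X_{l+1},\qquad X_{<l}=X_{l-1}\cdots X_1,\qquad C=X_n\cdots X_1,\qquad Z=AC .$$

All of these matrices are $r\times r$, except $B\in\mathbb R^{r\times d_0}$.

**Residuals.** We have $\Omega=ZB-\Phi$. The dominant residual is $E=\Omega B^\top$. Write $\omega=\|\Omega\|_F$ and $e=\|E\|_F$. The gradients of $\mathcal L$ with respect to $B$, $X_l$ and $A$ are

$$G_B=Z^\top\Omega,\qquad G_l=(AX_{>l})^\top E\,X_{<l}^\top,\qquad G_A=EC^\top. \tag{3}$$

**The Good Region.** Let $\Lambda=8/\gamma$, so that $\lambda=(\gamma/(2\Lambda))^2$. Let $\zeta=\lambda/(32\Lambda^2)\le\gamma^2/100$. The region $\mathcal G$ consists of all $W$ such that, for all $i$ and $l$,

$$\|BB^\top-I\|_2\le\zeta,\qquad \gamma/2\le\sigma_i(A)\le2,\qquad \Lambda^{-1}\le\sigma_i(X_l)^n\le\Lambda .$$

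Since $\sigma_r(\Phi B_0^\top)\ge\gamma_0$, the singular values of $A_0$ lie in $[3\gamma_0/4,\,5/4]$. Hence $W_0\in\mathcal G$.

**Constants.** The letter $K$ denotes a quantity bounded by an absolute power of $2r/\gamma$. It may change from line to line, but it never depends on $c$, $h$, $L$, $t$ or $d_0$. Finitely often we require $Kh$ to be smaller than a fixed power of $\gamma/(2r)$. These requirements determine $c$. In particular,

$$N\le h^{-2}\log L\le\sqrt L\log L\le L .$$

On $\mathcal G$ we have $e\le2\omega\le K$.

We measure a perturbation $\xi=(\xi^1,\dots,\xi^L)$ by $\|\xi\|_1=\sum_l\|\xi^l\|_F$. Its Euclidean norm $\|\xi\|$ satisfies $\|\xi\|_1^2\le L\|\xi\|^2$.

### A.2 Supporting Lemmas

We first record the layer count on $\mathcal G$, together with Taylor bounds that do not depend on depth. Define

$$\mathcal S(Y)=\sum_{l=1}^n (AX_{>l})(AX_{>l})^\top\,Y\,X_{<l}^\top X_{<l},\qquad Y\in\mathbb R^{r\times r}.$$

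This is the interior part of the sum of Kronecker products that is diagonalized in [1]. Here its terms need not commute.

**Lemma A.1.** *Let $W\in\mathcal G$. Then $\mathcal S$ is self-adjoint with spectrum in $[n\lambda,\,4n\Lambda^2]$, and*

$$JJ^\top(Y)=ZZ^\top Y+YB^\top C^\top CB+\mathcal S(YB^\top)B, \tag{4}$$

$$\|\nabla\mathcal L\|^2\ge\lambda\omega^2,\qquad \|\nabla\mathcal L\|_1\le K(Le+\omega). \tag{5}$$

*Moreover, if $\|\xi\|_1\le1$, then*

$$\omega(W+\xi)^2\le\omega^2+2\langle\nabla\mathcal L,\xi\rangle+K\|\xi\|_1^2, \tag{6}$$

$$\|E(W+\xi)-E-DE[\xi]\|_F\le K\|\xi\|_1^2,\qquad \|DE[\xi]\|_F\le K\|\xi\|_1, \tag{7}$$

*where $DE[\xi]=J(\xi)B^\top+\Omega(\xi^1)^\top$.*

*Proof.* Each term of $\mathcal S$ is a Kronecker product of two positive definite matrices. The products $X_{>l}$ and $X_{<l}$ together contain $n-1$ layers, so the eigenvalues of this term lie between $(\gamma/2)^2\Lambda^{-2}=\lambda$ and $4\Lambda^2$. Summing over $l$ gives the first claim.

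Equation (3) expresses $J^\top(\Omega)$, and the same formulas give $J^\top(Y)$ with $Y$ in place of $\Omega$. Substituting them into

$$J(\xi)=Z\xi^1+\sum_{l=1}^n AX_{>l}\,\xi^{l+1}X_{<l}B+\xi^LCB$$

gives (4). The spectrum of $ZZ^\top$ lies in $[\lambda,4\Lambda^2]$, so $\|G_B\|_F^2\ge\lambda\omega^2$. Also $\|G_B\|_F\le K\omega$, and each other gradient has norm at most $Ke$. This proves (5).

Now expand $(W^L+\xi^L)\cdots(W^1+\xi^1)$. The product of the spectral norms of any set of layers is at most $4\Lambda$. The terms of degree $j\ge1$ in $\xi$ therefore have total Frobenius norm at most $4\Lambda\|\xi\|_1^j/j!$. Hence

$$\|J(\xi)\|_F\le K\|\xi\|_1,\qquad \|\Omega(W+\xi)-\Omega-J(\xi)\|_F\le K\|\xi\|_1^2 .$$

Taking the squared norm of $\Omega(W+\xi)$ gives (6). Multiplying it by $(B+\xi^1)^\top$ gives (7). ∎

Next we determine what each kind of step does.

**Lemma A.2.** *Suppose that $W_0,\dots,W_t\in\mathcal G$. If step $t$ is short, then*

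$$\omega_{t+1}^2\le(1-\lambda\eta_t)\,\omega_t^2,\qquad e_{t+1}\le(1-\lambda h/4)\,e_t+K\eta_t\omega_t. \tag{8}$$

*If step $t$ is long, then*

$$e_t\le\frac{K\omega_{t-N}}{L},\qquad \omega_{t+1}^2\le(1-\lambda h)\,\omega_{t-N}^2,\qquad e_{t+1}\le Kh\,\omega_{t-N}. \tag{9}$$

*Proof.* **Short step.** Let $\eta=h/L$ and $\xi=-\eta\nabla\mathcal L(W_t)$. By (5),

$$\|\xi\|_1\le Kh(e_t+\omega_t/L)\le1 .$$

We also have $\|\xi\|_1^2\le L\|\xi\|^2=h\eta\|\nabla\mathcal L\|^2$. So (6) and (5) give

$$\omega_{t+1}^2\le\omega_t^2-(2-Kh)\,\eta\|\nabla\mathcal L\|^2\le(1-\lambda\eta)\,\omega_t^2 .$$

Since $\nabla\mathcal L=J^\top(\Omega)$, equation (4) gives

$$DE[\nabla\mathcal L]=\mathcal S(E)+\mathcal S(E)(BB^\top-I)+F,\qquad\|F\|_F\le K\omega_t .$$

The spectrum of $\eta\mathcal S$ lies in $[\lambda h/2,\,4h\Lambda^2]\subset[0,1]$. By (7),

$$e_{t+1}\le(1-\lambda h/2)\,e_t+4h\Lambda^2\zeta\,e_t+K\eta\omega_t+Kh^2(e_t+\omega_t/L)^2 .$$

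The second term equals $\lambda he_t/8$. Because $e_t,\omega_t\le K$, the last term is at most $\lambda he_t/8+K\eta\omega_t$. This proves (8).

**Long step.** Steps $t-N,\dots,t-1$ are short, so $\omega$ does not increase during them. Since $(1-\lambda h/4)^N\le1/L$, iterating (8) gives

$$e_t\le\frac{e_{t-N}}L+\frac4{\lambda h}\cdot\frac{Kh}{L}\,\omega_{t-N}\le\frac{K\omega_{t-N}}L .$$

By (5), the step $\xi=-h\nabla\mathcal L(W_t)$ then satisfies $\|\xi\|_1\le Kh\,\omega_{t-N}\le1$. By (6) and (5),

$$\omega_{t+1}^2\le(1-2\lambda h)\,\omega_t^2+Kh^2\omega_{t-N}^2\le(1-\lambda h)\,\omega_{t-N}^2 .$$

Finally, (7) gives $e_{t+1}\le e_t+Kh\,\omega_{t-N}$. The last claim follows because $1/L\le h$. ∎

These estimates can be summed over the whole history of the run. Write $\tau_t=\sum_{s<t}\eta_s$ and $\bar\omega_t=\omega_0\exp(-\lambda\tau_t/4)$.

**Lemma A.3.** *Suppose that $W_0,\dots,W_t\in\mathcal G$. Then $\omega_s\le\bar\omega_s$ and $e_s\le\gamma_0/3$ for all $s\le t+1$. Moreover,*

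$$\sum_{s\le t}\eta_se_s\le\frac KL,\qquad \sum_{s\le t}\eta_s^2e_s^2\le\frac{Kh}{L^2},\qquad\sum_{s\le t}\eta_s^2\omega_s^2\le Kh. \tag{10}$$

*Proof.* Fix $s\le t+1$. Group each long step before time $s$ with the $N$ short steps that precede it. These groups are disjoint. The step sizes in a group add up to $h+Nh/L\le2h$, and by (9) the group multiplies $\omega^2$ by at most $\exp(-\lambda h)$. Each remaining step is short and multiplies $\omega^2$ by at most $\exp(-\lambda h/L)$. Hence $\omega_s\le\bar\omega_s$.

Comparison with an integral gives

$$\sum_s\eta_s\bar\omega_s\le2\omega_0\int_0^\infty \exp(-\lambda\tau/4)\,d\tau\le K. \tag{11}$$

Since $\eta_s\omega_s\le Kh$, the third bound in (10) follows.

By (8), $e$ rises by at most $K/L$ over any run of consecutive short steps. Such a run begins either at time $0$, where $e_0\le\gamma_0/4$, or after a long step, where $e\le Kh$. Thus $e_s\le\gamma_0/4+Kh\le\gamma_0/3$.

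If step $s$ is long, then $\omega_{s-N}\le\bar\omega_{s-N}\le2\bar\omega_s$. So (8) and (9) give

$$e_{s+1}-e_s\le-\frac{\lambda h}4\,e_s\,\mathbf 1\{s\text{ is short}\}+K\eta_s\bar\omega_s .$$

Summing and using (11), we get $h\sum_{s\text{ short}}e_s\le K$. The short steps therefore contribute at most $K/L$ to $\sum\eta_se_s$. By (9) and (11), the long steps contribute at most $(K/L)\sum\eta_s\bar\omega_s\le K/L$. This proves the first bound in (10). The second follows because $\eta_se_s\le Kh/L$ for both kinds of step. ∎

To pass from bounds on the product $C$ to bounds on its factors, we use approximate balancedness. The next inequality is a version of one in [11].

**Lemma A.4.** *Suppose that $\|X_{l+1}^\top X_{l+1}-X_lX_l^\top\|_2\le\Delta$ for $l<n$, and that $\|X_l\|_2\le w$ for all $l$, where $w\ge1$. Then*

$$\|C^\top C-(X_1^\top X_1)^n\|_2\le n^2\Delta w^{2n},\qquad|\sigma_i(X_l)^2-\sigma_i(X_1)^2|\le n\Delta .$$

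*Proof.* Let $Y_l=X_l\cdots X_1$ and $M_l=Y_l^\top(X_lX_l^\top)^{n-l}Y_l$. Then $M_1=(X_1^\top X_1)^n$ and $M_n=C^\top C$. Also

$$M_{l+1}=Y_l^\top(X_{l+1}^\top X_{l+1})^{n-l}Y_l .$$

Replacing the $n-l$ middle factors one at a time gives $\|M_{l+1}-M_l\|_2\le n\Delta w^{2n}$. Summing over $l$ proves the first bound. The second follows from Weyl's inequality, because $X_lX_l^\top$ and $X_l^\top X_l$ have the same spectrum. ∎

We can now show that the trajectory never leaves the good region.

**Lemma A.5.** *$W_t\in\mathcal G$ for all $t\ge0$.*

*Proof.* Assume that $W_0,\dots,W_t\in\mathcal G$. Matrices without a time index are evaluated at time $t+1$. All constants below come from membership in $\mathcal G$ and from Lemma A.3, so they do not grow during the induction.

**Step 1: the outer layers.** By (3), step $s$ changes $BB^\top$ by

$$-\eta_s(Z_s^\top E_s+E_s^\top Z_s)+\eta_s^2Z_s^\top\Omega_s\Omega_s^\top Z_s .$$

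By (10), $\|BB^\top-I\|_2\le K/L+Kh\le\zeta$. Likewise $\|A-A_0\|_2\le K\sum\eta_se_s\le K/L\le\gamma/4$. So the singular values of $A$ lie in $[\gamma/2,2]$.

**Step 2: the overlap with the target.** Let $B^\perp=B(I-VV^\top)$ and $\rho=\sigma_r(B_0V)\ge\gamma$. Since $\Phi(I-VV^\top)=0$,

$$B^\perp_{s+1}=(I-\eta_sZ_s^\top Z_s)\,B_s^\perp .$$

As $\eta_s\|Z_s\|_2^2\le Kh\le1$, it follows that $\|B^\perp\|_2^2\le\|B_0^\perp\|_2^2=1-\rho^2$. Hence

$$(BV)(BV)^\top=BB^\top-B^\perp(B^\perp)^\top\succeq(\rho^2-\zeta)I .$$

Since $\Phi B^\top=(\Phi V)(BV)^\top$, we obtain $\sigma_r(\Phi B^\top)\ge0.99\,\sigma_r(\Phi)\rho=0.99\,\gamma_0$.

**Step 3: the interior product.** We have $Z=(\Phi B^\top+E)(BB^\top)^{-1}$ and $e\le\gamma_0/3\le1/3$. By Steps 1 and 2, the singular values of $Z$ lie in $[\gamma/2,2]$. Those of $C=A^{-1}Z$ therefore lie in $[\gamma/4,\,4/\gamma]$.

**Step 4: the interior layers.** By (3), $X_{l+1}^\top G_{l+1}=G_lX_l^\top$ at every point. So the first-order terms cancel, and a step of size $\eta$ changes $X_{l+1}^\top X_{l+1}-X_lX_l^\top$ by exactly

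$$\eta^2\,(G_{l+1}^\top G_{l+1}-G_lG_l^\top).$$

This difference starts at zero. By (10), the hypothesis of Lemma A.4 holds at time $t+1$ with $\Delta=Kh/L^2$.

Step $t$ moves each $X_l$ by at most $K\eta_te_t\le Kh/L\le1/n$. We may therefore take $w=\Lambda^{1/n}(1+1/n)$, for which $w^n\le3\Lambda$. Lemma A.4 gives

$$\|C^\top C-(X_1^\top X_1)^n\|_2\le Kh .$$

With Step 3, this shows that $\sigma_i(X_1)^n\in[\gamma/5,\,5/\gamma]$. In particular $\sigma_i(X_1)^2\ge\gamma^2/25$. The second bound of Lemma A.4 then gives

$$\Big|\frac{\sigma_i(X_l)^2}{\sigma_i(X_1)^2}-1\Big|\le\frac{Kh}{n} .$$

Raising the ratio to the power $n/2$, we obtain $\sigma_i(X_l)^n\in[\gamma/6,\,6/\gamma]\subset[\Lambda^{-1},\Lambda]$. Thus $W_{t+1}\in\mathcal G$. ∎

### A.3 Proofs of the Upper Bounds

**Proof of Lemma 3.4 (Bifurcation Without Alignment).** By Lemma A.5, equation (4) and the bounds on $\mathcal S$ hold at every iterate. If $YB^\top=0$, then $JJ^\top(Y)=ZZ^\top Y$. So the bulk space is invariant, with eigenvalues in $[\lambda,4\Lambda^2]$. Its orthogonal complement, the dominant space, is invariant by self-adjointness. On the dominant space, $\frac12\|Y\|_F^2\le\|YB^\top\|_F^2\le2\|Y\|_F^2$. By (4), the Rayleigh quotient there lies between $n\lambda/2\ge\lambda L/4$ and $8L\Lambda^2$. ∎

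**Proof of Theorem 3.5 (Super-Convergence).** Lemmas A.5 and A.3 give $\omega_t\le\bar\omega_t$ for all $t$, which is the stated inequality. It therefore suffices to have $\tau_t\ge(2/\lambda)\log(1/\varepsilon)$. Each period of the cyclical schedule has $N+1$ steps and adds at least $h$ to $\tau_t$. Each short step adds $h/L$. The two iteration bounds follow. ∎

For the corollary, we show that the extra hidden units never take part in training. Invariant subspaces of this kind were identified by Yaras et al. [17].

**Lemma A.6.** *Let Assumption 3.1 hold, and use Initialization 2.1 with $r\le k\le d_0$. Suppose that $\sigma_r(\Phi)\,\sigma_r(W_0^1V)\ge\gamma$. A first step of size $1$ does not increase the loss. After it, for any schedule, the losses coincide with those of a run started from an instance in $\mathcal C_L(r,\gamma)$.*

*Proof.* Orthogonal changes of basis in the hidden and output spaces preserve the loss and commute with gradient descent. We may thus assume that the interior layers start at $I_k$, and that $\Phi$ vanishes outside its first $r$ rows, which we call $\widetilde\Phi$. After one more common rotation of the hidden spaces, the last $k-r$ rows $B'$ of $W^1_0$ satisfy $B'V=0$.

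We claim that at all times

$$W^1=\begin{bmatrix}B\\B'\end{bmatrix},\qquad BB'^\top=0,\qquad W^{l+1}=\begin{bmatrix}X_l&0\\0&I\end{bmatrix},\qquad W^L=\begin{bmatrix}A&0\\0&0\end{bmatrix}.$$

This holds initially. At such a point, the residual vanishes outside its first $r$ rows, which equal $\widetilde\Omega=ZB-\widetilde\Phi$ and satisfy $\widetilde\Omega B'^\top=0$. So the gradient is supported on the blocks $B$, $X_l$ and $A$, where it is given by (3). Also $G_BB'^\top=0$. This proves the claim, and shows that these blocks follow gradient descent for the width-$r$ problem with target $\widetilde\Phi$.

When $A=0$, only $G_A=-\widetilde\Phi B^\top$ is nonzero. A step of size $1$ sets $A=\widetilde\Phi B^\top$ and leaves the other layers unchanged, so Assumption 3.2 holds. The loss becomes $\frac12\|\widetilde\Phi(I-B^\top B)\|_F^2\le\frac12\|\Phi\|_F^2$. ∎

**Proof of Corollary 3.7 (Super-Convergence from a Random Start).**

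**Part 1.** The first $r$ rows of $W_0^1$ are distributed as $(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma\in\mathbb R^{r\times d_0}$ is standard Gaussian. Under this coupling,

$$\sigma_r(W_0^1V)\ge\sigma_r(\Gamma V)/\|\Gamma\|_F .$$

The matrix $\Gamma V$ is an $r\times r$ standard Gaussian matrix. The distance $D_i$ from its $i$-th row to the span of the other rows is the absolute value of a standard normal variable. So with probability at least $1-\delta/2$, every $D_i$ is at least $\delta/(2r)$. On this event,

$$\sigma_r(\Gamma V)^{-2}\le\|(\Gamma V)^{-1}\|_F^2=\sum_iD_i^{-2}\le4r^3/\delta^2 .$$

By Markov's inequality, $\|\Gamma\|_F^2\le2rd_0/\delta$ with probability at least $1-\delta/2$. On both events, $\sigma_r(W_0^1V)\ge\delta^{3/2}/(3r^2\sqrt{d_0})$. Now apply Lemma A.6 and Theorem 3.5.

**Part 2.** The instability claim follows from the sharpness bound of [18], whose short proof we recall. Let $u,v$ be top singular vectors of $\Phi$. At a global minimizer the Hessian is $J^\top J$. The inequality of arithmetic and geometric means gives

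$$\|J^\top(uv^\top)\|^2=\sum_{l=1}^L\|u^\top W^{L:l+1}\|^2\,\|W^{l-1:1}v\|^2\ge L\prod_{l=1}^{L-1}\big(\|u^\top W^{L:l+1}\|\,\|W^{l:1}v\|\big)^{2/L}.$$

Each factor in parentheses is at least $u^\top\Phi v=1$. So the top Hessian eigenvalue is at least $L$.

For the iteration bound we may assume $\alpha>0$. Write $Z=W^{L:2}$, so that $ZW^1=\Phi+\Omega$. Whenever $\|W^1-W_0^1\|_2<\alpha/4$, we have $\sigma_k(W^1)\ge3/4$, and hence

$$\|Z\|_2\le\tfrac43(1+\|\Omega\|_2). \tag{12}$$

Choose a unit vector $x\in\ker W_0^1$ with $\|\Phi x\|=\alpha$. If $\|W_T^1-W_0^1\|_2<\alpha/4$, then (12) gives $\|Z_T\|_2\le2$, and

$$\|\Omega_Tx\|\ge\alpha-2\|W_T^1-W_0^1\|_2>\alpha/2 .$$

This contradicts the hypothesis. So $W^1$ reaches distance $\alpha/4$ from its start by time $T$.

Step $0$ does not move $W^1$, because the head is zero. Until that distance is first reached, (12) shows that each later step moves $W^1$ by at most $\frac2L\cdot\frac43R(1+R)$. Therefore

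$$T\ge\frac{3\alpha L}{32R(1+R)}\ge\frac{\alpha L}{12R(1+R)} . \qquad ∎$$

## Appendix B. Proof of the Lower Bounds

We use the instances (1). They belong to $\mathcal C_L(1,\gamma)$ whenever $\sigma\cos\varphi\ge1/4$ and $|a-\sigma\cos\varphi|\le\frac14\sigma\cos\varphi$. For $r>1$, take the direct sum of $\Phi$ and of every layer with $I_{r-1}$. The added block has zero residual and never moves, and $\gamma_0$ is unchanged. So it suffices to treat $r=1$.

The first step is the classical passage from a first-order method to a polynomial.

**Lemma B.1.** *Define $p_0=1$ and $p_{t+1}(z)=1-z\sum_{s\le t}\eta_{t,s}\,p_s(z)$. Under the hypothesis of Theorem 3.6,*

$$|p_T(z)|\le\sqrt\varepsilon\le\tfrac12\qquad\text{for all } z\in[\tfrac14,1]\cup[\tfrac L2,L].$$

*Proof.* Fix $\sigma$, and let $W_*$ be the minimizer $(a,\varphi)=(\sigma,0)$. For $W_0=W_*+\xi$, induction on $t$ gives

$$W_t-W_*=p_t(J^\top J)\,\xi+O(\|\xi\|^2)\qquad\text{as }\xi\to0 .$$

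Hence $\Omega_T=p_T(JJ^\top)\,\Omega_0+O(\|\xi\|^2)$.

To first order, perturbing $a$ moves only the first entry of $\Omega_0$, and perturbing $\varphi$ moves only the second. Small perturbations of either kind stay in the class. Letting them tend to zero and using (2), we find that $|p_T|\le\sqrt\varepsilon$ at $1+(L-1)\sigma^2$ and at $\sigma^2$. As $\sigma$ ranges over $[1/2,1]$, these points cover both intervals. ∎

**Proof of Theorem 3.6 (Lower Bounds).**

**(a) Constant step size.** Here $p_T(z)=(1-\eta z)^T$. The bound at $z=L$ forces $0<\eta<2/L$. The bound at $z=1$ then gives $(1-2/L)^T\le\sqrt\varepsilon$. Since $\log\frac L{L-2}\le\frac2{L-2}$, the claim follows.

**(b) Non-increasing step sizes.** Here $p_T(z)=\prod_{t<T}(1-\eta_tz)$. For every $\eta_0$ there is a point $z_0\in\{1/4,1\}$ with $|1-\eta_0z_0|\ge3/5$. Hence $T\ge2$ and

$$\prod_{t=1}^{T-1}|1-\eta_tz_0|\le\tfrac56. \tag{13}$$

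We claim that $\eta_1<\eta_*:=12(\log L)/L$. Suppose instead that $\eta_0\ge\eta_1\ge\eta_*$. Consider the instances with $\sigma=1$, $\varphi=0$ and $a=1-u$, where $u\in[0,1/4]$. The second entry of $W^1$ stays zero. Its first entry and all interior layers share a common value $x_t$. Let $y_1$ be the first entry of the end-to-end product after one step. Direct computation gives

$$x_1=1+\eta_0u(1-u),\qquad y_1=(1-u+\eta_0u)\,x_1^{L-1},\qquad x_2=x_1\Big(1-\frac{\eta_1\,y_1(y_1-1)}{x_1^2}\Big).$$

At $u=0$ we have $x_2=1$. At $u=1/4$ we have $x_1\ge1+\frac{9\log L}{4L}$, so $x_1^{L-2}\ge L^2$ for large $L$. Then $y_1\ge2$, and

$$\frac{\eta_1\,y_1(y_1-1)}{x_1^2}\ge\frac{\eta_*}2\Big(\frac{y_1}{x_1}\Big)^2\ge\frac9{32}\,\eta_*L^4>1 .$$

So $x_2<0$ at $u=1/4$. By continuity, $x_2=0$ for some $u\in(0,1/4)$.

For that instance, $L-1\ge2$ layers vanish at time $2$, so the gradient is zero from then on. The loss stays at $1/2$, which exceeds its initial value $u^2/2$. This contradicts the hypothesis and proves the claim.

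Thus $\eta_t<\eta_*<1$ for all $t\ge1$. By (13), $1-T\eta_*\le5/6$, so $T\ge L/(72\log L)$.

**(c) Heavy ball.** The method is $W_{t+1}=W_t-\eta\nabla\mathcal L(W_t)+\beta(W_t-W_{t-1})$, with $W_{-1}=W_0$. Its polynomials satisfy

$$p_{t+1}=(1+\beta-\eta z)\,p_t-\beta p_{t-1},\qquad p_{-1}=p_0=1 .$$

If $\eta L\ge4$, then $|p_{t+1}(L)|\ge2|p_t(L)|-|p_{t-1}(L)|$. By induction $|p_t(L)|$ is non-decreasing, which contradicts Lemma B.1. So $\eta<4/L$.

By Lemma B.1 there is a first time $t\le T$ with $|p_t(1)-1|\ge1/2$. The increments $q_s=p_s(1)-p_{s-1}(1)$ satisfy $q_0=0$ and $q_{s+1}=\beta q_s-\eta p_s(1)$. Hence $|q_s|\le\frac32\eta s$ for $s\le t$. Summing gives $\frac12\le\frac32\eta t^2\le6T^2/L$.

**(d) Any predetermined method.** We use a two-interval case of the Green's function argument of [6]. For an interval $I$, let $w_I$ be the increasing affine map from $I$ onto $[-1,1]$. For $z\in\mathbb C$, write $w_I(z)=\frac12(\nu+\nu^{-1})$ with $|\nu|\ge1$, and set $g_I(z)=\log|\nu|$. This function is continuous, vanishes on $I$, and is harmonic off $I$. It satisfies

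$$\log|w_I|\le g_I\le\log(2|w_I|+1).$$

Bernstein's lemma [19] states that every polynomial $p$ of degree at most $T$ satisfies

$$|p(z)|\le \exp\big(Tg_I(z)\big)\max_I|p|\qquad\text{for all }z\in\mathbb C .$$

Let $I_1=[1/4,1]$ and $I_2=[L/2,L]$. On the circle $|z|=L$ we have $|w_{I_2}|\le7$ and $|w_{I_1}|\ge L$. So $g_{I_2}\le3$ and $g_{I_1}\ge\log L$ there. By Lemma B.1 and Bernstein's lemma for $I_2$, the function

$$\log\frac{|p_T(z)|}{\sqrt\varepsilon}-\frac{3T}{\log L}\,g_{I_1}(z)$$

is non-positive on that circle and on $I_1$. It is subharmonic in the region between them, so the maximum principle makes it non-positive at $z=0$. Since $p_T(0)=1$ and $g_{I_1}(0)=\log3$,

$$T\ge\frac{\log L\,\log(1/\varepsilon)}{6\log3}\ge\frac17\,\log L\,\log(1/\varepsilon). \qquad ∎$$
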